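# THE ORDER OF MOMENTS NEEDED FOR STABILITY OF MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments the input of a linear $T$-stage stochastic program needs for its optimal value to be Lipschitz stable when no bound on the decisions is postulated. We assume $T\ge3$, a bounded first-stage set, relatively complete recourse, and costs that are uniformly positive in all unbounded directions of the decision sets. If costs, right-hand sides, and technology matrices are random, $T$ moments guarantee solvability. However, the least order $r$ that guarantees a Lipschitz estimate in terms of the $L_r$-distance and a filtration distance, or in terms of the nested distance, is an explicit number $r_T\sim T^2/(2\ln T)$. For nonrandom technology matrices it is $(3+\sqrt5)/2$, whatever the horizon. We determine the best Hölder exponents below these thresholds (for $r>T$ and $r>2$, respectively) and the worst-case effect of deleting scenarios.

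**Key words.** stochastic programming, multistage, stability, moment conditions, filtration distance, nested distance, scenario reduction

**AMS subject classification.** 90C15

## 1. Introduction.

Let $\xi=\{\xi_t\}_{t=1}^T$ be an $\mathbb R^d$-valued process on $(\Omega,\mathcal F,\mathbb P)$ that is adapted to a filtration $\{\mathcal F_t\}$ with trivial $\mathcal F_1$. We study the optimal value $v(\xi)$ of the linear multistage stochastic program

$$
\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\Big]\ \middle|\ \begin{array}{l}x_t\in X_t,\ \ x_t\text{ is }\mathcal F_t\text{-measurable},\ \ t=1,\dots,T,\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ \ t=2,\dots,T\end{array}\right\}.\tag{1.1}
$$

Here the $X_t\subseteq\mathbb R^{m_t}$ are nonempty polyhedra and the recourse matrices $A_{t,0}$ are fixed. The costs $b_t$, right-hand sides $h_t$, and technology matrices $A_{t,1}$ are affine functions of $\xi_t$.

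Heitsch, Römisch, and Strugarek [6] proved that $v$ is locally Lipschitz continuous with respect to the sum of an $L_r$-distance and a filtration distance. They take $r=2$ if costs and right-hand sides are random, and $r=T$ if the technology matrices are random as well. These are the orders that make the cost of a straightforward feasible policy integrable. Their theorem also assumes that near-optimal policies form a bounded set in $L_2$ and $L_\infty$, respectively. On a nonatomic space this assumption excludes complete recourse in standard form (Remark 2.7). It is therefore natural to ask which orders are correct if the size of the decisions has to be deduced from the data of the program.

The later results known to us avoid this question by their hypotheses. Bounded level sets are also required in [5]. Küchler [10] dispenses with the filtration distance under continuity conditions on the conditional distributions, and he assumes a growth condition on optimal decisions. The nested distance estimates of Pflug and Pichler [11, 12] need a cost function that is Lipschitz or Hölder continuous in the input, uniformly in the decision. The estimates in [1, 2] concern bounded strategies, and unbounded ones are among the open directions listed in [2]. For two-stage models with random recourse, Römisch and Wets [14] relate the order of a suitable probability metric to growth properties of the recourse problem.

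We assume only relatively complete recourse, a bounded set $X_1$, and positivity of the costs along recession directions. For $T\ge3$ and $r>T$, our main result (Theorem 2.4) bounds the change of the optimal value by a filtration distance plus the power $\|\xi-\tilde\xi\|_r^{\gamma}$, where

$$
\gamma=\min\Big\{1,\ \min_{2\le k\le T-1}\ \frac rk\prod_{j=k+1}^T\Big(1-\frac jr\Big)\Big\}.\tag{1.2}
$$

We have $\gamma=1$ exactly when $r\ge r_T$, where

$$
r_3=5,\qquad r_4=\tfrac12(9+\sqrt{33}),\qquad r_5=10,\qquad r_T\sim\frac{T^2}{2\ln T}\quad(T\to\infty).
$$

For $r<r_T$ the exponent cannot be improved, and for $r=T$ there is no rate at all (Theorem 2.8). This is already so for a program with four variables per stage and for perturbations that leave the filtration unchanged.

The reason is that optimal decisions may have much heavier tails than the decisions of a naive policy. Someone who learns of a large future loss buys a large amount of protection. On a still rarer event, the technology matrix turns this protection into a new exposure, against which it is again optimal to buy protection. Proposition 2.3 quantifies the resulting loss of integrability.

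If the technology matrices are nonrandom, the critical order is $(3+\sqrt5)/2$ (Theorem 2.11 and Example 2.12). Finally, we obtain the sharp exponent for the error caused by deleting scenarios (Theorem 2.13 and Example 2.14).

## 2. Moments and stability of multistage models.

Let $T\ge3$. Finite-dimensional spaces carry the $\ell_1$-norm $\|\cdot\|$, and $\|Y\|_r:=(\mathbb E\|Y\|^r)^{1/r}$. We fix nonempty closed sets $\Xi_t\subseteq\mathbb R^d$ and put $\Xi:=\Xi_1\times\dots\times\Xi_T$.

An *input* is a $\Xi$-valued process together with a filtration to which it is adapted, where $\mathcal F_1$ is trivial and $\mathcal F_T=\mathcal F$. The filtration is called *natural* if $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$ for $t<T$. The filtration of a second input $\tilde\xi$ is denoted by $\{\tilde{\mathcal F}_t\}$. No integrability is required of feasible policies. We write

$$
\mathcal X_t(x_{t-1};\xi_t):=\{x_t\in X_t: A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\},
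$$

and $X_t^\infty$ for the recession cone of $X_t$. The following conditions are in force throughout.

**(B1)** For all $\xi\in\Xi$, $t\ge2$, $x_1\in X_1$, and $x_s\in\mathcal X_s(x_{s-1};\xi_s)$, $s=2,\dots,t-1$, the set $\mathcal X_t(x_{t-1};\xi_t)$ is nonempty.

**(B2)** The set $X_1$ is bounded, and there is $c_0>0$ such that $\langle b_t(\xi_t),e\rangle\ge c_0\|e\|$ for all $t$, $\xi_t\in\Xi_t$, and $e\in X_t^\infty$.

For example, both conditions hold if $X_1$ is bounded and, for $t\ge2$, $X_t=\mathbb R^{m_t}_+$, the recourse is complete, and all cost coefficients are at least $c_0$. Bounded variables may have costs of either sign.

The letter $C$ denotes constants that may change from line to line. In pointwise estimates they depend only on the program. In estimates of expectations they may also depend on $r$ and on a bound $R>0$ for the $L_r$-norms of the inputs. They never depend on the probability space or on the filtrations.

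Each $X_t$ is the sum of a polytope and $X_t^\infty$. Hence, for large $C_0$, the shifted costs $f_t(\xi_t,x):=\langle b_t(\xi_t),x\rangle+C_0(1+\|\xi_t\|)$ satisfy, on $\Xi_t\times X_t$,

$$
c_0(1+\|x\|)\le f_t(\xi_t,x)\le C(1+\|\xi_t\|)(1+\|x\|),\tag{2.1}
$$

$$
|f_t(\xi_t,x)-f_t(\tilde\xi_t,\tilde x)|\le C(1+\|\xi_t\|)\|x-\tilde x\|+C\|\xi_t-\tilde\xi_t\|(1+\|\tilde x\|).\tag{2.2}
$$

Let $F(\xi,x):=\mathbb E\sum_tf_t(\xi_t,x_t)$, and let $\hat v(\xi)$ be its infimum over the feasible policies. The shift does not affect the solutions, and $\hat v-v$ is Lipschitz continuous on $L_1$. It therefore suffices to estimate $\hat v$.

We fix points $x_t^0\in X_t$ and set

$$
k_t:=T-t+2\qquad(t=2,\dots,T+1).
$$

We shall use Hoffman's error bound [7]: for every matrix $G$ there is a constant $H$ such that the distance of any point $z$ to a nonempty polyhedron $\{x:Gx\le g\}$ is at most $H\|(Gz-g)^+\|$. The Euclidean projection onto this polyhedron is a continuous function of $(z,g)$ on its domain. The first lemma is the stagewise construction from the proof of [6, Theorem 2.1].

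**LEMMA 2.1.** *Let $\xi$ be an input, $N:=1+\|\xi\|$, and let $z$ be adapted with $z_t\in X_t$. Put $\rho_t:=A_{t,0}z_t+A_{t,1}(\xi_t)z_{t-1}-h_t(\xi_t)$. There is a feasible policy $x$, called the repair of $z$, such that $x_1=z_1$ and*

$$
\|x_t-z_t\|\le C\sum_{s=2}^tN^{t-s}\|\rho_s\|.\tag{2.3}
$$

*If the technology matrices are nonrandom, the factors $N^{t-s}$ may be omitted. For $t\ge2$, on the event that $z_s=x_s^0$ for all $s\ge t$, we have*

$$
\sum_{s=t}^Tf_s(\xi_s,x_s)\le CN^{k_t}(1+\|x_{t-1}\|).\tag{2.4}
$$

*Proof.* Define $x_t$ recursively as the projection of $z_t$ onto $\mathcal X_t(x_{t-1};\xi_t)$, which is nonempty by (B1). Hoffman's bound gives
$$\|x_t-z_t\|\le C\big(\|\rho_t\|+\|A_{t,1}(\xi_t)\|\,\|x_{t-1}-z_{t-1}\|\big),$$
and (2.3) follows. If $z_s=x_s^0$, Hoffman's bound gives $1+\|x_s\|\le CN(1+\|x_{s-1}\|)$. Iterating and using (2.1), we obtain (2.4). ∎

**LEMMA 2.2.** *Let $\xi\in L_T$, or let $\xi\in L_2$ and the technology matrices be nonrandom. Then $v(\xi)$ is finite and attained, and every solution satisfies*

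$$
1+\|x_T\|\le C(1+\|\xi\|)(1+\|x_{T-1}\|).\tag{2.5}
$$

*Proof.* The repair of $x^0$ has finite cost. By (2.1), a minimizing sequence is bounded in $L_1$. By Komlós' theorem [9], the Cesàro means of a subsequence converge almost surely. The limit is feasible, and it is optimal by Fatou's lemma.

By (B2), the polyhedron $\{x\in X_T:A_{T,0}x=u\}$ contains no line. If it is nonempty, $\langle b_T(\xi_T),\cdot\rangle$ attains its minimum on it, and every minimizer is a convex combination of vertices. The vertices have norm at most $C(1+\|u\|)$. A minimizer can be selected as a Borel function of $(\xi_T,u)$ [13, Theorem 14.37]. Hence the last component of a solution is almost surely a minimizer, and (2.5) follows. ∎

The selection also shows that the convention $\mathcal F_T=\mathcal F$ does not affect the optimal value.

For $r>T$ we define

$$
\theta_1:=1,\qquad\theta_t:=\theta_{t-1}\Big(1-\frac{k_t}r\Big),\qquad p_t:=\frac1{1-\theta_t}\qquad(t=2,\dots,T).
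$$

**PROPOSITION 2.3.** *Let $r>T$ and $\|\xi\|_r\le R$. Every solution $x$ of (1.1) satisfies $\|f_t(\xi_t,x_t)\|_{p_t}\le C$ for $t=2,\dots,T$. In particular, $x_t$ and $\langle b_t(\xi_t),x_t\rangle$ are bounded in $L_{p_t}$.*

*Proof.* Let $N:=1+\|\xi\|$, and consider the positive martingale
$$M_t:=\mathbb E\Big[\sum_{s=1}^Tf_s(\xi_s,x_s)\,\Big|\,\mathcal F_t\Big].$$
We have $M_1=\hat v(\xi)\le C$ and $f_t(\xi_t,x_t)\le M_t$.

Fix $t\ge2$, and let $x'$ be the repair of $(x_1,\dots,x_{t-1},x_t^0,\dots,x_T^0)$. It agrees with $x$ before stage $t$. For every $B\in\mathcal F_t$, the policy $1_Bx'+1_{\Omega\setminus B}\,x$ is feasible and hence no cheaper than $x$. By (2.4),

$$
M_t\le\sum_{s<t}f_s(\xi_s,x_s)+C(1+\|x_{t-1}\|)\,\mathbb E[N^{k_t}|\mathcal F_t].\tag{2.6}
$$

By (2.1), the right-hand side is at most $CM_{t-1}\mathbb E[N^{k_t}|\mathcal F_t]$. Thus $Y_t:=M_t/M_{t-1}$ has the two properties

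$$
\mathbb E[Y_t|\mathcal F_{t-1}]=1,\qquad\|Y_t\|_{r/k_t}\le C.
$$

Since $p_2=r/k_2$, we get $\|M_2\|_{p_2}\le C$. For $t\ge3$ put $p:=p_{t-1}$, $p':=p_t$, and $q:=r/k_t$. Then $1/p'-1/p=(1-1/p)/q$, and Hölder's inequality gives

$$
\mathbb E M_t^{p'}=\mathbb E\big[(M_{t-1}^pY_t)^{p'/p}\,Y_t^{p'(1-1/p)}\big]\le\big(\mathbb E[M_{t-1}^pY_t]\big)^{p'/p}\big(\mathbb EY_t^q\big)^{1-p'/p}.
$$

As $\mathbb E[M_{t-1}^pY_t]=\mathbb EM_{t-1}^p$, induction yields $\|M_t\|_{p_t}\le C$. ∎

We use the filtration distance of [6, (2.15)], but with finite exponents that depend on the stage:

$$
D_{\mathrm f}(\xi,\tilde\xi):=\inf\sum_{t=2}^{T-1}\max\big\{\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|_{q_t},\ \|\tilde x_t-\mathbb E[\tilde x_t|\mathcal F_t]\|_{q_t}\big\}.\tag{2.7}
$$

The infimum runs over all solutions $x$ for $\xi$ and $\tilde x$ for $\tilde\xi$. This quantity vanishes if the filtrations coincide. We set

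$$
q_t:=\frac r{r-k_{t+1}},\qquad\gamma_t:=\frac{r\theta_t}{k_{t+1}}\qquad(t=2,\dots,T-1).
$$

Then $\gamma=\min\{1,\gamma_2,\dots,\gamma_{T-1}\}$ is the number (1.2), and $q_t\le p_t$ if and only if $\gamma_t\ge1$. As a function of $r\in(T,\infty)$, each $\gamma_t$ increases continuously and strictly from $0$ to $\infty$. Let $r_T$ be the unique value of $r$ with $\min_t\gamma_t=1$.

**THEOREM 2.4.** *Assume (B1) and (B2), and let $r>T$ and $R>0$. There is a constant $L$ such that*

$$
|v(\xi)-v(\tilde\xi)|\le L\big(\|\xi-\tilde\xi\|_r^\gamma+D_{\mathrm f}(\xi,\tilde\xi)\big)\tag{2.8}
$$

*for all inputs with $\|\xi\|_r,\|\tilde\xi\|_r\le R$. If $r\ge r_T$, then $\gamma=1$ and $D_{\mathrm f}(\xi,\tilde\xi)$ is finite.*

*Proof.* The last assertion follows from Proposition 2.3 and $q_t\le p_t$. To prove (2.8), we follow a solution for $\xi$ until it becomes too large and abandon it from then on. Put
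$$N:=1+\|\xi\|+\|\tilde\xi\|,\qquad\Delta:=\|\xi-\tilde\xi\|\le N,\qquad\delta:=\|\xi-\tilde\xi\|_r.$$
For $\eta\in(0,1]$ define the thresholds

$$
U_t:=\eta^{1-1/\theta_t},\qquad\text{so that}\qquad1=U_1\le\dots\le U_T\quad\text{and}\quad U_t^{-p_t}=\eta^{1/\theta_t}\ \ (t\ge2).
$$

Since $(1-k_t/r)/\theta_t=1/\theta_{t-1}$, Hölder's inequality shows that, for any event $B$ and $t\ge2$,

$$
\mathbb P(B)\le C\eta^{1/\theta_t}\quad\Longrightarrow\quad U_{t-1}\,\mathbb E[N^{k_t}1_B]\le C\eta.\tag{2.9}
$$

Let $x$ be a solution for $\xi$, and set
$$z_t:=\mathbb E[x_t|\tilde{\mathcal F}_t]\in X_t,\qquad Z_t:=1+\|z_t\|,\qquad\varepsilon_t:=\|x_t-z_t\|.$$
Then $\varepsilon_1=\varepsilon_T=0$ and $Z_1\le C$. Moreover, $\|Z_t\|_{p_t}\le C$ for $t\ge2$ by Proposition 2.3 and Jensen's inequality.

Let $\tau$ be the first $t\in\{2,\dots,T-1\}$ with $Z_t>U_t$, and $\tau:=T+1$ if there is none. This is a stopping time of $\{\tilde{\mathcal F}_t\}$, and Markov's inequality gives $\mathbb P(\tau=t)\le C\eta^{1/\theta_t}$ for $2\le t\le T-1$. Consider the process that equals $z_t$ for $t<\tau$ and $x_t^0$ for $t\ge\tau$. Let $\tilde x$ be its repair for the input $\tilde\xi$.

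On $\{s<\tau\}$, subtracting the constraint satisfied by $x$ shows that the residual at stage $s$ obeys

$$
\|\rho_s\|\le C(\varepsilon_s+\Delta Z_{s-1}+N\varepsilon_{s-1}).
$$

Define

$$
\Gamma:=\sum_{t=1}^{T-1}1_{\{t<\tau\}}\big(N^{k_{t+1}-1}\Delta Z_t+N^{k_{t+1}}\varepsilon_t\big).
$$

Because $k_{t+1}+t-s=k_{s+1}=k_s-1$, estimate (2.3) implies

$$
N^{k_{t+1}}\|\tilde x_t-z_t\|\le C\Gamma\quad\text{on }\{t<\tau\},\qquad t=1,\dots,T.\tag{2.10}
$$

On $\{t<\tau\}$ we infer from (2.2) and (2.10) that

$$
f_t(\tilde\xi_t,\tilde x_t)\le f_t(\xi_t,x_t)+C\big(N\varepsilon_t+\Delta Z_t+N\|\tilde x_t-z_t\|\big)\le f_t(\xi_t,x_t)+C\Gamma.
$$

For $t=T$ the last step uses (2.5), which gives $\Delta Z_T\le C(N\Delta Z_{T-1}+N^2\varepsilon_{T-1})$. On $\{\tau=t\}$ with $t\le T-1$, estimates (2.4) and (2.10) give

$$
\sum_{s=t}^Tf_s(\tilde\xi_s,\tilde x_s)\le CN^{k_t}\big(Z_{t-1}+\|\tilde x_{t-1}-z_{t-1}\|\big)\le CN^{k_t}U_{t-1}+C\Gamma.
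$$

We add these bounds and use $f_t\ge0$ and (2.9). The result is

$$
\hat v(\tilde\xi)-\hat v(\xi)\le C(\eta+\mathbb E\Gamma).\tag{2.11}
$$

By Hölder's inequality and the definition of $q_t$,

$$
\mathbb E\Gamma\le C\delta+C\sum_{t=2}^{T-1}\big(\delta\,\|Z_t1_{\{Z_t\le U_t\}}\|_{q_t}+\|\varepsilon_t\|_{q_t}\big).
$$

If $\gamma_t\ge1$, then $\|Z_t\|_{q_t}\le C$. Otherwise $q_t>p_t$, and

$$
\|Z_t1_{\{Z_t\le U_t\}}\|_{q_t}\le CU_t^{1-p_t/q_t}=C\eta^{1-1/\gamma_t}.
$$

In both cases the norm is at most $C\eta^{1-1/\gamma}$. Therefore

$$
\hat v(\tilde\xi)-\hat v(\xi)\le C\Big(\eta+\delta\,\eta^{1-1/\gamma}+\sum_{t=2}^{T-1}\|\varepsilon_t\|_{q_t}\Big).\tag{2.12}
$$

Choose $\eta:=(\delta/2R)^\gamma$ if $\delta>0$, and let $\eta\to0$ if $\delta=0$. Interchanging the inputs and taking the infimum over the solutions proves (2.8). ∎

*Remark 2.5* (size of the threshold). The values of $r_3,r_4,r_5$ stated in section 1 follow directly from (1.2). For the asymptotics, fix $a>0$ and let $r=aT^2/\ln T$. Since $T/r$ and $T^3/r^2$ tend to zero, the logarithm of the term with index $k$ in (1.2) equals

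$$
\ln\frac rk-\frac{T^2-k^2}{2r}+o(1),
$$

uniformly in $k$. This is at least $\ln(r/T)-T^2/(2r)+o(1)$ for all $k$. For $k=\lceil\sqrt r\,\rceil$ it equals $\frac12\ln r-T^2/(2r)+O(1)$. Hence
$$\ln\min_t\gamma_t=\Big(1-\frac1{2a}+o(1)\Big)\ln T,$$
which proves $r_T\sim T^2/(2\ln T)$. If $r$ is a fixed multiple of $T$, the inequality $1-u\le e^{-u}$ shows that $\gamma$ and $\theta_T$ are exponentially small in $T$.

*Remark 2.6* (nested distance). Consider natural filtrations, and let $\mathcal G_t:=\mathcal F_t\vee\tilde{\mathcal F}_t$. A coupling of $\xi$ and $\tilde\xi$ is *bicausal* if, for $t<T$, $\mathcal G_t$ is conditionally independent of $\xi$ given $\mathcal F_t$, and of $\tilde\xi$ given $\tilde{\mathcal F}_t$. The nested distance $\mathsf{dl}_r$ [11] is the infimum of $\|\xi-\tilde\xi\|_r$ over such couplings.

For a bicausal coupling, let $x$ be a solution for $\xi$ with the filtration $\{\mathcal G_t\}$. Then $\mathbb E[x\,|\,\xi]$ is feasible for the natural filtration and has the same cost. The same holds for $\tilde\xi$. Thus both inputs may be given the filtration $\{\mathcal G_t\}$ without changing their values, and Theorem 2.4 yields

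$$
|v(\xi)-v(\tilde\xi)|\le L\,\mathsf{dl}_r(\xi,\tilde\xi)^\gamma\qquad\text{whenever }\|\xi\|_r,\|\tilde\xi\|_r\le R.\tag{2.13}
$$

*Remark 2.7* (bounded level sets). Let $X_T=\mathbb R^{m_T}_+$, and let $A_{T,0}X_T$ be the whole space. Then there is $e\ge0$, $e\ne0$, with $A_{T,0}e=0$. On a nonatomic space, take events $B$ of arbitrarily small positive probability inside a fixed set on which $\xi$ is bounded. Adding $\epsilon\,\mathbb P(B)^{-1}1_B\,e$ to the last component of a feasible policy preserves feasibility and changes the cost by $O(\epsilon)$. So the $\alpha$-level sets, $\alpha>0$, are unbounded in every $L_{r'}$ with $r'>1$. Condition (A2) of [6] therefore fails for such programs, and the examples below do not contradict [6, Theorem 2.1].

We now show that the exponents are exact. The perturbations used preserve the filtration. Consequently $D_{\mathrm f}=0$ and $\mathsf{dl}_r\le\|\xi-\tilde\xi\|_r$, so that the result applies to both (2.8) and (2.13).

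**THEOREM 2.8.** *For every $T\ge3$ there is a program (1.1) with four variables per stage and complete fixed recourse that satisfies (B1) and (B2) and has the following properties. All filtrations are natural.*

(a) *For each $r>T$ there is an input $\xi\in L_r$ such that every solution satisfies $\langle b_t(\xi_t),x_t\rangle\notin L_p$ for all $p>p_t$ and $2\le t\le T$. For $2\le t<T$ also $x_t\notin L_p$.*

(b) *If $T<r<r_T$, there are inputs $\tilde\xi^{(n)}$ with the same filtration as this $\xi$ such that $\tilde\xi^{(n)}\to\xi$ in $L_r$ and*

$$
|v(\xi)-v(\tilde\xi^{(n)})|\big/\|\xi-\tilde\xi^{(n)}\|_r^{\gamma'}\to\infty\qquad\text{for every }\gamma'>\gamma.
$$

(c) *For every nondecreasing $\psi:(0,\infty)\to(0,\infty)$ with $\psi(0+)=0$, there are inputs $\tilde\xi^{(n)}\to\xi$ in $L_T$, all with the same filtration, such that*
$$|v(\xi)-v(\tilde\xi^{(n)})|\big/\psi(\|\xi-\tilde\xi^{(n)}\|_T)\to\infty.$$

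*Proof.* Let $\xi_t=(\alpha_t,\beta_t,\sigma_t,c_t,a_t)\in\mathbb R^3\times[1,\infty)^2$ and $x_t=(y_t,y_t',s_t,u_t)$. With $X_1=\{(0,0,1,0)\}$, consider

$$
\min\left\{\mathbb E\sum_{t=2}^T(a_ty_t+y_t'+s_t+c_tu_t)\ \middle|\ \begin{array}{l}x_t\in\mathbb R^4_+\text{ is }\mathcal F_t\text{-measurable},\\ y_t-y_t'=\alpha_ty_{t-1}+\beta_ts_{t-1},\\ s_t-u_t=\sigma_ts_{t-1},\quad t=2,\dots,T\end{array}\right\}.\tag{2.14}
$$

One may think of $y_t$ as a liability, $s_t$ as a stock held against it, and $u_t$ as a purchase. Conditions (B1) and (B2) clearly hold. Put $\kappa:=2(T+1)$.

*Step 1: a scenario tree.* Given large numbers $\Lambda_2,\dots,\Lambda_T$, we define scenarios $\omega_2,\dots,\omega_T$. In scenario $\omega_j$, let $a_t=1$ for $t<T$, let $a_T=\Lambda_j$, and let

$$
(\alpha_t,\beta_t,\sigma_t,c_t)=\begin{cases}(0,\ \Lambda_t,\ 0,\ 1),&2\le t\le j,\\ (\Lambda_j,\ 0,\ 1,\ \kappa),&j<t<T,\\ (\Lambda_j,\ -\kappa/\Lambda_j,\ 1,\ \kappa),&j<t=T.\end{cases}
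$$

The nodes at stage $t$ are $E_t:=\{\omega_t,\dots,\omega_T\}$ and the single scenarios $\omega_j$, $j<t$. The conditional probabilities are

$$
\nu_j:=\mathbb P(E_{j+1}|E_j):=\Lambda_{j+1}^{-k_{j+1}}\qquad(j=2,\dots,T-1).
$$

We shall also use a scenario $\omega_1$ with $\xi_t=(0,0,0,1,1)$ for all $t\ge2$. Its optimal cost is zero.

By homogeneity, the optimal cost from node $E_j$ onward has the form $W_js_{j-1}$. We have $W_T=\Lambda_T^2$. Let $j<T$, $\Lambda:=\Lambda_j$, and $s_{j-1}=1$. Then $y_j\ge\Lambda$, and choosing $s_j=s$ costs $2s$ at stage $j$. In scenario $\omega_j$ we have $y_t\ge\Lambda^{t-j+1}$ for $j\le t<T$, and $s_t\ge s$ for $t>j$. The last constraint for $y_T$ then gives

$$
\Lambda y_T+\kappa\sum_{t>j}u_t\ge(\Lambda^{k_j}-\kappa s)^+.\tag{2.15}
$$

If $\kappa s\le\Lambda^{k_j}$, all these bounds are attained by taking $y_t'=0$ for $t\ge j$ and $u_t=0$ for $t>j$. Hence

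$$
W_j=\Lambda+(1-\nu_j)\sum_{i=2}^{T-j}\Lambda^i+\min_{s\ge0}\Big\{\big(2+(1-\nu_j)(T-j)+\nu_jW_{j+1}\big)s+(1-\nu_j)(\Lambda^{k_j}-\kappa s)^+\Big\},
$$

because the minimum is attained at $s=0$ or at $s=\Lambda^{k_j}/\kappa$. For $w_j:=\Lambda_j^{-k_j}W_j$ this reads

$$
w_T=1,\qquad w_j=\epsilon_j+\min\Big\{1-\nu_j,\ \frac{2+(1-\nu_j)(T-j)+w_{j+1}}\kappa\Big\},\qquad0\le\epsilon_j\le T\Lambda_j^{-2}.\tag{2.16}
$$

As $\min_i\Lambda_i\to\infty$, the numbers $w_j$ converge to $\bar w_j$, where $\bar w_T=1$ and $\bar w_j=(k_j+\bar w_{j+1})/\kappa\le\frac12$ for $j<T$. If all $\Lambda_i$ are large, the second term of the minimum is strictly smaller. Every solution then satisfies

$$
s_j=\kappa^{1-j}\prod_{i=2}^j\Lambda_i^{k_i}\quad\text{on }E_j\qquad(2\le j<T).\tag{2.17}
$$

*Step 2: a perturbation.* Fix $j\in\{2,\dots,T-1\}$. In scenario $\omega_j$, increase $\beta_{j+1}$ by $\kappa\Lambda_j^{-(T-j)}$. The filtration is unchanged, since $\sigma_{j+1}$ still separates $\omega_j$ from $E_{j+1}$.

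The additional liability raises the lower bound for $\Lambda y_T$ by $\kappa s$, so the right-hand side of (2.15) becomes $\Lambda^{k_j}$. Now $s=0$ is optimal at $E_j$, and the perturbed quantity is $\tilde w_j=\epsilon_j+1-\nu_j\to1$. For smaller indices, (2.16) remains valid and its second term remains active. Hence

$$
\tilde w_2-w_2\to\kappa^{2-j}(1-\bar w_j)\ge\tfrac12\kappa^{2-j}.\tag{2.18}
$$

*Step 3: choice of scales.* For $r>T$ and small $\eta>0$, take

$$
\Lambda_j:=\eta^{-1/(r\theta_j)},\qquad\mathbb P(E_2):=\Lambda_2^{-r},\tag{2.19}
$$

and give the remaining probability to $\omega_1$. The identity $k_j/(r\theta_j)=1/\theta_j-1/\theta_{j-1}$ yields

$$
\mathbb P(E_j)=\Lambda_j^{-r}=\eta^{1/\theta_j}=U_j^{-p_j},\qquad\prod_{i=2}^j\Lambda_i^{k_i}=U_j,\qquad v(\xi)=\mathbb P(E_2)W_2=\eta\,w_2,
$$

with $U_j$ as in the proof of Theorem 2.4. The $\Lambda_j$ increase with $j$, so $\|\xi(\omega_j)\|\le C\Lambda_j$. Thus $\|\xi\|_r$ is bounded independently of $\eta$.

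By (2.18), the perturbation of Step 2 changes the optimal value by at least $\frac14\kappa^{2-j}\eta$. Its $L_r$-norm is at most

$$
\kappa\Lambda_j^{-(T-j)}\,\mathbb P(E_j)^{1/r}=\kappa\Lambda_j^{-k_{j+1}}=\kappa\,\eta^{1/\gamma_j}.
$$

*Step 4: a single input.* For every sufficiently large $n$, take a copy of the scenarios $\omega_2,\dots,\omega_T$ with $\eta=2^{-n}$, and multiply their probabilities by $n^{-2}$. Give the remaining probability to $\omega_1$. The resulting input $\xi$ belongs to $L_r$. The value of $\beta_2$ identifies the copy, so the program separates into the programs of the copies.

In each copy, (2.17) gives $\langle b_t(\xi_t),x_t\rangle\ge s_t=\kappa^{1-t}U_t$ on $E_t$ for $t<T$. On $E_T$ we have $a_Ty_T\ge\Lambda_T^2s_{T-1}=\kappa^{2-T}U_T$. In the $n$th copy, $E_t$ has probability $n^{-2}U_t^{-p_t}$, and $U_t$ grows geometrically in $n$. This proves (a).

For (b), choose $j$ with $\gamma_j=\gamma$ and perturb only the $n$th copy. The value changes by at least $\frac14\kappa^{2-j}n^{-2}2^{-n}$, while the perturbation has norm at most $\kappa2^{-n/\gamma}$.

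For (c), use only copies of $\omega_2$. Step 1 then applies with $\nu_2=0$ and without the term $w_3$, so that $w_2\to T/\kappa<\frac12$ and $\tilde w_2\to1$. Give the $n$th copy a parameter $\Lambda_2=\lambda_n$ and the probability $n^{-2}\lambda_n^{-T}$. Here $\lambda_n$ increases to infinity so fast that $\psi(\kappa/\lambda_n)\le n^{-3}$. Then $\xi\in L_T$. For large $n$, perturbing the $n$th copy changes the value by at least $n^{-2}/2$, and the perturbation has $L_T$-norm at most $\kappa/\lambda_n$. ∎

*Remark 2.9* (further consequences).

(i) The effect is also visible for bounded data. Let $\|\xi\|,\|\tilde\xi\|\le R$ almost surely, with $R\ge1$ and a common filtration. Then (2.6) gives $M_t\le CR^{k_2+\dots+k_t}$ for $t\ge2$. Taking $\tau:=T+1$ in the proof of Theorem 2.4 removes the term $\eta$ from (2.11) and yields

$$
|v(\xi)-v(\tilde\xi)|\le C\,R^{T(T+1)/2-2}\,\|\xi-\tilde\xi\|_1,
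$$

with $C$ independent of $R$. The power of $R$ is exact. Indeed, take $\Lambda_2=\dots=\Lambda_T=\Lambda$, $\mathbb P(E_2)=1$, and $j=T-1$ in Steps 1 and 2. The data are of order $\Lambda$, and the value changes by order $\Lambda^T$. The $L_1$-norm of the perturbation is at most $\kappa\Lambda^{-1-(k_3+\dots+k_{T-1})}$.

(ii) The superlinear growth of $r_T$ is due to the gradual arrival of information. If $\mathcal F_2=\tilde{\mathcal F}_2=\mathcal F$, then $M_t=M_2\in L_{r/T}$ for all $t\ge2$. The same proof with $\tau:=T+1$ then gives a Lipschitz estimate as soon as $r\ge2T-1$.

(iii) By Proposition 2.3 and Theorem 2.8(a), a moment of order $r>T$ guarantees a finite variance of the optimal total cost if and only if $\theta_T\ge\frac12$. The least such $r$ is asymptotic to $T^2/(2\ln2)$.

We turn to nonrandom technology matrices. Here a policy for bounded right-hand sides can be replaced by a bounded one, with a constant that is independent of the filtration. Related bounds for finite trees, which are independent of the number of scenarios, occur in multistage integer programming [8]. We give a direct proof of the version we need.

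**LEMMA 2.10.** *Let the technology matrices be nonrandom. Let $U\ge1$, and let $g$ and $x$ be adapted processes with $\|g_t\|\le U$, $x_t\in X_t$, and $A_{t,0}x_t+A_{t,1}x_{t-1}=g_t$ for $t\ge2$. Then there is an adapted process $y$ that satisfies the same constraints as $x$, and*

$$
y_1=x_1,\qquad x_t-y_t\in X_t^\infty,\qquad\|y_t\|\le CU.
$$

*Proof.* Write $X_t=\{u:G_tu\le\bar g_t\}$. The random polyhedron

$$
Q_t:=\{u\in X_t:x_t-u\in X_t^\infty\}=\{u:G_tu\le\bar g_t,\ -G_tu\le-G_tx_t\}
$$

has right-hand sides bounded below by a constant, since $-G_tx_t\ge-\bar g_t$. For $t=T,\dots,2$ we construct polyhedra $P_t=\{u:B_tu\le e_t\}$ with the following properties:

- the matrix $B_t$ depends only on the program;
- $e_t$ is $\mathcal F_t$-measurable, and its entries are at least $-CU$;
- $x_t\in P_t\subseteq Q_t$;
- if $t<T$, then for each $u\in P_t$ there is $u'\in P_{t+1}$ with $A_{t+1,0}u'+A_{t+1,1}u=g_{t+1}$.

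Start with $P_T:=Q_T$. Given $P_{t+1}$, let $(\lambda_i,\mu_i)$ be finitely many generators of the cone $\{(\lambda,\mu):\lambda\ge0,\ B_{t+1}^\top\lambda+A_{t+1,0}^\top\mu=0\}$. By Farkas' lemma, a point $u'$ as in the last property exists if and only if

$$
\langle\mu_i,A_{t+1,1}u\rangle\le\varphi_i:=\langle\lambda_i,e_{t+1}\rangle+\langle\mu_i,g_{t+1}\rangle\qquad\text{for all }i.
$$

We have $\varphi_i\ge-C'U$ for a constant $C'$. Also $\varphi_i\ge\langle\mu_i,A_{t+1,1}x_t\rangle$, because $x_{t+1}\in P_{t+1}$. Hence

$$
P_t:=\big\{u\in Q_t:\langle\mu_i,A_{t+1,1}u\rangle\le\max\{\langle\mu_i,A_{t+1,1}x_t\rangle,-C'U\}\ \text{for all }i\big\}
$$

has all four properties.

Now put $y_1:=x_1$, and let $y_t$ be the projection of the origin onto $\{u\in P_t:A_{t,0}u=g_t-A_{t,1}y_{t-1}\}$. This set contains $x_2$ if $t=2$, and it is nonempty by construction if $t>2$. Hoffman's bound gives $\|y_t\|\le C(U+\|y_{t-1}\|)$, which completes the proof. ∎

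**THEOREM 2.11.** *Assume (B1) and (B2), let the technology matrices be nonrandom, and let $r>2$ and $R>0$. If $\|\xi\|_r\le R$, every solution satisfies $\|x\|_{r-1}\le C$. Moreover, (2.8) and (2.13) hold with $q_t=r/(r-1)$ in (2.7) and with $\gamma$ replaced by*

$$
\gamma^\circ:=\min\Big\{1,\frac{r(r-2)}{r-1}\Big\}.
$$

*In particular, the estimates are of Lipschitz type if $r\ge(3+\sqrt5)/2$.*

*Proof.* Fix $\xi_t^0\in\Xi_t$. For $U\ge1$, let $\xi_t^U:=\xi_t$ if $\|\xi_t\|\le U$, and $\xi_t^U:=\xi_t^0$ otherwise. This is an input with the filtration of $\xi$, and $\|h_t(\xi_t^U)\|\le CU$. Let $N$, $\Delta$, and $\delta$ be as in the proof of Theorem 2.4, and put $\zeta:=N1_{\{N>U\}}$. Then $\|\xi-\xi^U\|+\|\tilde\xi-\tilde\xi^U\|\le C\zeta$. For the first assertion we may take $\tilde\xi=\xi$.

Let $x$ be a solution for $\xi$, and let $\bar x$ be its repair for $\xi^U$. Apply Lemma 2.10 to $\bar x$ to obtain $y$, and let $y'$ be the repair of $y$ for $\xi$. Then $\|\bar x-x\|+\|y'-y\|\le C\zeta$. By (B2),
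$$f_t(\xi_t,y_t)\le f_t(\xi_t,\bar x_t)-c_0\|\bar x_t-y_t\|.$$
Optimality of $x$ and (2.2) now give

$$
F(\xi,x)\le F(\xi,y')\le F(\xi,x)+C\,\mathbb E[N\zeta]-c_0\,\mathbb E\|\bar x-y\|.
$$

Since $\|y\|\le KU$ for a constant $K$, it follows that

$$
\mathbb E(\|x\|-KU)^+\le C\,\mathbb E[N^21_{\{N>U\}}]\qquad(U\ge1).
$$

Multiplying by $U^{r-3}$ and integrating over $[1,\infty)$, we obtain $\mathbb E\|x\|^{r-1}\le C(1+\mathbb EN^r)$.

For the stability estimate, define $z_t$ and $\varepsilon_t$ as in the proof of Theorem 2.4, and put $\varrho:=\Delta+\zeta+\sum_t\varepsilon_t$. The repair $\bar z$ of $z$ for $\tilde\xi^U$ satisfies $\|\bar z-x\|\le C\varrho$. Now let $y$ be obtained from $\bar z$ by Lemma 2.10, and let $\tilde x$ be the repair of $y$ for $\tilde\xi$. Then $\|\tilde x-y\|\le C\zeta$.

By (B2), $f_t(\cdot,y_t)\le f_t(\cdot,\bar z_t)$ on $\Xi_t$. Evaluating at $\xi_t^0$ and using (2.1), we get $1+\|y_t\|\le C(1+\|\bar z_t\|)$. Together with $\|y_t\|\le CU$, this gives

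$$
1+\|y_t\|\le C\big(\min\{U,1+\|x\|\}+\varrho\big).
$$

Evaluating at $\xi_t$ and using (2.2) and $\Delta\le N$, we get

$$
\begin{aligned}
f_t(\tilde\xi_t,\tilde x_t)&\le f_t(\xi_t,y_t)+CN\zeta+C\Delta(1+\|y_t\|)\\
&\le f_t(\xi_t,x_t)+CN\varrho+C\Delta\min\{U,1+\|x\|\}.
\end{aligned}
$$

Let $q:=r/(r-1)$ and $\eta:=U^{2-r}\in(0,1]$. Then
$$\mathbb E[N\varrho]\le C\Big(\delta+\eta+\sum_t\|\varepsilon_t\|_q\Big).$$
By the first part of the proof,

$$
\big\|\min\{U,1+\|x\|\}\big\|_q\le C\max\{1,U^{1-(r-1)/q}\}=C\eta^{1-1/\gamma^\circ}.
$$

Thus (2.12) holds with $\gamma^\circ$ in place of $\gamma$. We conclude as before, and Remark 2.6 applies unchanged. ∎

*Example 2.12.* A three-stage purchase problem with random demand shows that Theorem 2.11 is sharp. Longer horizons are covered by adding stages with $X_t=\{0\}$. Consider

$$
\min\big\{\mathbb E[c_2x_2+c_3x_3+x_3']:\ x_2,x_3,x_3'\ge0,\ \ x_2+x_3-x_3'=h\big\},
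$$

where $c_2\ge1$ is observed at stage 2, and $c_3\ge1$ and $h$ are observed at stage 3.

Let $r\ge2$. For each $n\ge2$, let $c_2=1+1/n$ with probability $n^{-2}2^{n(1-r)}$. Given this event, let $(c_3,h)=(3\cdot2^n,2^n)$ with probability $2^{-n}$, and $(c_3,h)=(1,0)$ otherwise. With the remaining probability, let $(c_2,c_3,h)=(1,1,0)$. This input belongs to $L_r$.

On the $n$th event, buying $x_2\in[0,2^n]$ has conditional expected cost
$$(c_2+1-2^{-n})x_2+3(2^n-x_2),$$
and buying more is wasteful. So $x_2=2^n$ is the unique optimal choice whenever $c_2\le2$. Hence $x_2\notin L_p$ for $p>r-1$.

Raising $c_2$ to $2$ on the $n$th event preserves the filtration. It increases the optimal value by at least $\frac12n^{-2}2^{-n(r-2)}$, and its $L_r$-norm is at most $2^{-n(r-1)/r}$. Therefore no Hölder exponent larger than $r(r-2)/(r-1)$ is valid at this input.

Finally, we return to random technology matrices and consider scenario reduction [3]. Deleting scenarios of total probability $\pi$ and assigning their probabilities to remaining ones produces an input $\tilde\xi$ with $\mathbb P(\xi\ne\tilde\xi)=\pi$. In [6, Example 2.7], the filtration distance caused by one deletion is bounded by $K\pi$, where $K$ depends on the size of the solutions. We ask for a bound on the change of the value that depends only on the moments of the data. The cost of the naive policy in Lemma 2.2 suggests the rate $\pi^{1-T/r}$. The true exponent is smaller.

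**THEOREM 2.13.** *Assume (B1) and (B2), and let $r>T$ and $R>0$. There is a constant $L$ such that all inputs with natural filtrations and $\|\xi\|_r,\|\tilde\xi\|_r\le R$ satisfy*

$$
|v(\xi)-v(\tilde\xi)|\le L\,\mathbb P(\xi\ne\tilde\xi)^{\theta_T},\qquad\theta_T=\prod_{j=2}^T\Big(1-\frac jr\Big).
$$

*Proof.* We may assume $\pi:=\mathbb P(\xi\ne\tilde\xi)>0$. Put $\eta:=\pi^{\theta_T}$, and define $N$ and $U_t$ as in the proof of Theorem 2.4. There is a solution for $\xi$ of the form $x_t=\phi_t(\xi_1,\dots,\xi_t)$, with Borel maps $\phi_t$ into $X_t$. Set $z_t:=\phi_t(\tilde\xi_1,\dots,\tilde\xi_t)$.

Let $\tau$ be the first $t\in\{2,\dots,T\}$ such that $z_t\notin\mathcal X_t(z_{t-1};\tilde\xi_t)$ or $f_t(\tilde\xi_t,z_t)>U_t$, and $\tau:=T+1$ if there is none. Replace $z_t$ by $x_t^0$ for $t\ge\tau$, and repair the result for $\tilde\xi$. This policy agrees with $z$ before $\tau$.

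By Proposition 2.3 and $\pi=\eta^{1/\theta_T}\le\eta^{1/\theta_t}$,

$$
\mathbb P(\tau=t)\le\pi+\mathbb P\big(f_t(\xi_t,x_t)>U_t\big)\le C\eta^{1/\theta_t}\qquad(2\le t\le T).
$$

On $\{\tau=t\}$ we have $1+\|z_{t-1}\|\le CU_{t-1}$. By (2.4) and (2.9), the expected cost from stage $\tau$ onward is at most $C\eta$.

On $\{\xi=\tilde\xi\}$, the cost before $\tau$ is at most the total cost of $x$. On $\{\xi\ne\tilde\xi\}$ it is at most $CN+TU_T$. Now $\pi U_T=\eta$ and
$$\mathbb E[N1_{\{\xi\ne\tilde\xi\}}]\le C\pi^{1-1/r}\le C\eta.$$
Hence $\hat v(\tilde\xi)-\hat v(\xi)\le C\eta$. The last display also gives $\|\xi-\tilde\xi\|_1\le C\eta$, which controls the shift $\hat v-v$. The assertion follows by symmetry. ∎

*Example 2.14* (scenario reduction). The exponent $\theta_T$ is attained by the usual deletion rule on trees with $T$ scenarios. Take the program (2.14) and the tree $\{\omega_1,\dots,\omega_T\}$ with the parameters (2.19). Delete $\omega_T$, whose probability is $\pi=\eta^{1/\theta_T}$.

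The distance from $\omega_T$ to $\omega_{T-1}$ is $2\Lambda_T+\kappa+\kappa/\Lambda_{T-1}$. Its distance to every other scenario is at least $2\Lambda_T+\Lambda_{T-1}-1$. For small $\eta$, the nearest-scenario rule of [3] therefore assigns the deleted probability to $\omega_{T-1}$. Both inputs are bounded in $L_r$ uniformly in $\eta$.

In (2.16), the deletion sets $\nu_{T-1}=0$ and removes the term $w_T$. This lowers the limit of $w_{T-1}$ by $1/\kappa$, and the limit of $w_2$ by $\kappa^{2-T}$. Consequently,

$$
v(\xi)-v(\tilde\xi)=(\kappa^{2-T}+o(1))\,\pi^{\theta_T}\qquad(\pi\to0).
$$

## 3. Conclusions.

The moment order that makes a linear multistage program solvable does not make it Lipschitz stable. Sensitivities with respect to technology matrices are products of decisions and multipliers (cf. [4]), and optimal decisions can lose integrability at every stage at which information arrives. Under (B1) and (B2), the order needed is $r_T\sim T^2/(2\ln T)$ if the technology matrices are random, and $(3+\sqrt5)/2$ if they are not. If $r$ is only proportional to $T$, the best general exponents for perturbations and for scenario deletion are exponentially small in $T$.

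These are worst-case statements over the class of programs considered, and particular models may behave better. Below the thresholds the filtration distance (2.7) is not guaranteed to be finite, but this does not affect the nested distance estimate (2.13). Random recourse matrices, and costs that vanish along a recession direction, are not covered.

## REFERENCES

[1] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, and M. Eder, *Adapted Wasserstein distances and stability in mathematical finance*, Finance Stoch., 24 (2020), pp. 601–632.

[2] D. Bartl and J. Wiesel, *Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance*, arXiv:2208.05656.

[3] J. Dupačová, N. Gröwe-Kuska, and W. Römisch, *Scenario reduction in stochastic programming: An approach using probability metrics*, Math. Program., 95 (2003), pp. 493–511.

[4] V. Guigues, A. Shapiro, and Y. Cheng, *Duality and sensitivity analysis of multistage linear stochastic programs*, arXiv:1911.07080.

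[5] H. Heitsch and W. Römisch, *Scenario tree modeling for multistage stochastic programs*, Math. Program., 118 (2009), pp. 371–406.

[6] H. Heitsch, W. Römisch, and C. Strugarek, *Stability of multistage stochastic programs*, SIAM J. Optim., 17 (2006), pp. 511–525.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

[8] K.-M. Klein and J. Reuter, *Collapsing the tower: On the complexity of multistage stochastic IPs*, arXiv:2110.12743.

[9] J. Komlós, *A generalization of a problem of Steinhaus*, Acta Math. Acad. Sci. Hungar., 18 (1967), pp. 217–229.

[10] C. Küchler, *On stability of multistage stochastic programs*, SIAM J. Optim., 19 (2008), pp. 952–968.

[11] G. Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim., 22 (2012), pp. 1–23.

[12] G. Ch. Pflug and A. Pichler, *Approximation of multistage stochastic processes*, arXiv:2611.35763.

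[13] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[14] W. Römisch and R. J-B Wets, *Stability of ε-approximate solutions to convex stochastic programs*, SIAM J. Optim., 18 (2007), pp. 961–979.
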